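\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\lb}{\lambda}
\newcommand{\Lb}{\Lambda}
\newcommand{\vphi}{\varphi}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[A HARMONIC SERIES PROOF OF THE ZHU-LI PRINCIPLE]
{A HARMONIC SERIES PROOF OF THE\\ ZHU-LI VARIATIONAL PRINCIPLE}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Turinici's form of the Zhu-Li variational principle concerns a vector function
on a Fang uniform space, bounded below with respect to an Archimedean cone,
under sequential completeness and closedness conditions. We prove it from
Dependent Choice by one rule: at time $n$, advance by at least $1/n$ if this is
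possible, and otherwise stay put. The proof uses no scalarization, no ordering
principle, and no supremum or infimum. We also reprove, without the Axiom of
Choice, that the principle is equivalent to those of Brezis-Browder, Hamel and
Ekeland.
\end{abstract}

\maketitle

\section{Introduction}

Consider a metric space $(X,d)$ and a function $\vphi:X\to\R$ such that
\begin{itemize}
\item[(a01)] $\vphi$ is bounded below;
\item[(a02)] every Cauchy sequence in $X$ converges;
\item[(a03)] $x_n\to x$ implies $\vphi(x)\le\liminf_n\vphi(x_n)$.
\end{itemize}
Ekeland's variational principle \cite{ekeland} (EVP) reads as follows.

\begin{theorem}\label{t1}
Under (a01)--(a03), for every $u\in X$ there is $v\in X$ with
$d(u,v)\le\vphi(u)-\vphi(v)$ and $d(v,x)>\vphi(v)-\vphi(x)$ for all $x\ne v$.
\end{theorem}

Fang \cite{fang} and Hamel \cite{hamel} replaced the metric by a directed
family of distances, and Zhu and Li \cite{zhu-li} allowed the function to take
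vector values. Turinici \cite[Theorem 3]{turinici-fang} extended the Zhu-Li
principle to vector spaces without topology; we write ZLVP for this version.
His proof makes the problem scalar through a conical gauge function and then
applies the Brezis-Browder ordering principle \cite{brezis-browder} (BB). He
concluded that ZLVP, BB and EVP are equivalent.

The purpose of this note is to give a simpler proof of ZLVP. We build one
ascending sequence, which at time $n$ moves by at least $1/n$ if it can, and
rests otherwise. A move lowers the function by at least $1/n$ times a fixed
vector. Since the harmonic series diverges, there are infinitely many rests.
At a rest, all points above the current one lie within $1/n$ of it. This shows
both that the sequence is Cauchy and that its limit is maximal.

Section 2 contains the definitions. Section 3 gives the proof and compares it
with earlier ones. The principles of Hamel and Ekeland are derived in
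Section 4, and the logical equivalences in Section 5. The results are known;
the contribution is the proof. None of the cited results is used in the
arguments.

\section{Preliminaries}

{\bf (A)}
We work in Zermelo-Fraenkel set theory without the Axiom of Choice, denoted
(ZF-AC). In Sections 3 and 4 we add the Principle of Dependent Choices:
\begin{itemize}
\item[(DC)] If $\mathcal R$ is a relation on a set $M$, and for every $x\in M$
there is $y\in M$ with $x\mathcal Ry$, then every $a\in M$ is the first term
of a sequence $(x_n;n\ge0)$ with $x_n\mathcal Rx_{n+1}$ for all $n$.
\end{itemize}
A {\it quasi-order} is a reflexive and transitive relation.

\smallskip
{\bf (B)}
Let $Y$ be a real vector space. A {\it convex cone} is a nonempty set
$K\subseteq Y$ closed under addition and under multiplication by scalars in
$\R_+=[0,\infty[$. We write $v\le_K w$ for $w-v\in K$. Such inequalities may be
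chained and added. Also, since $tw-sv=t(w-v)+(t-s)v$,
\begin{equation}\label{201}
0\le s\le t\ \text{ and }\ 0\le_K v\le_K w\quad\text{imply}\quad sv\le_K tw.
\end{equation}
A convex cone $H$ is {\it Archimedean} when
\begin{itemize}
\item[(b01)] if $v\in Y$, $h\in H$ and $sv\le_H h$ for all $s\ge0$, then
$v\in-H$.
\end{itemize}

\smallskip
{\bf (C)}
Let $(\Lb,\le)$ be a nonempty, upward directed, quasi-ordered set. A {\it Fang
uniform space} $(X,D)$ is a nonempty set $X$ with a family
$D=(d_\lb;\lb\in\Lb)$ of symmetric maps $X\times X\to\R_+$ such that
\begin{itemize}
\item[(b02)] $x=y$ if and only if $d_\lb(x,y)=0$ for all $\lb$;
\item[(b03)] $\lb\le\mu$ implies $d_\lb\le d_\mu$;
\item[(b04)] for every $\lb$ there is $\mu\ge\lb$ with
$d_\lb(x,z)\le d_\mu(x,y)+d_\mu(y,z)$ for all $x,y,z\in X$.
\end{itemize}
A sequence $(x_n)$ {\it $D$-converges} to $x$ if $d_\lb(x_n,x)\to0$ for every
$\lb$. It is {\it $D$-Cauchy} if, for every $\lb$, $d_\lb(x_p,x_q)\to0$ as
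$p,q\to\infty$.

\section{Main result}

{\bf (A)}
Let $K\subseteq H$ be convex cones in $Y$, with $H$ Archimedean, and let
$(X,D)$ be a Fang uniform space. Let $F:X\to Y$ and $k:\Lb\to K\setminus(-H)$
satisfy
\begin{itemize}
\item[(c01)] there is $b\in Y$ with $b\le_H F(x)$ for all $x\in X$;
\item[(c02)] $\lb\le\mu$ implies $k(\lb)\le_K k(\mu)$.
\end{itemize}
Write $x\preceq y$, and say that $y$ is {\it above} $x$, when
\[
d_\lb(x,y)\,k(\lb)\le_K F(x)-F(y)\quad\text{for all }\lb\in\Lb.
\]
A sequence $(x_n)$ is {\it ascending} if $x_n\preceq x_{n+1}$ for all $n$. In
that case $(F(x_n))$ is {\it $K$-descending}, that is,
$F(x_{n+1})\le_K F(x_n)$ for all $n$. The remaining hypotheses are
\begin{itemize}
\item[(c03)] every $D$-Cauchy sequence $(x_n)$ for which $(F(x_n))$ is
$K$-descending has a $D$-limit;
\item[(c04)] if an ascending sequence $(x_n)$ $D$-converges to $x$, then
$x_n\preceq x$ for all $n$.
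\end{itemize}
Conditions (c01)--(c04) are (d03), (d04), (d06) and (d07) of
\cite{turinici-fang}. That paper also takes the cones to be proper and
non-degenerate, and $K$ to be semi-Archimedean; the theorem does not need this.

\begin{theorem}[ZLVP]\label{t2}
In this setting, under (c01)--(c04), for every $x_0\in X$ there is
$\bar x\in X$ such that

{\bf i)} $x_0\preceq\bar x$;\qquad
{\bf ii)} $\bar x\preceq x'\in X$ implies $x'=\bar x$.
\end{theorem}

\begin{proof}
The relation $\preceq$ is reflexive by (b02). It is transitive: if
$x\preceq y\preceq z$ and $\mu$ corresponds to $\lb$ as in (b04), then (c02)
and \eqref{201} give
\[
d_\lb(x,z)\,k(\lb)\le_K\bigl(d_\mu(x,y)+d_\mu(y,z)\bigr)k(\mu)
\le_K F(x)-F(z).
\]

{\bf I)} Starting from $x_0$, define an ascending sequence by the following
rule, for $n\ge1$.
\begin{quote}
If some $y$ above $x_{n-1}$ has $d_\lb(x_{n-1},y)\ge1/n$ for some $\lb$, let
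$x_n$ be such a $y$, and call $n$ a {\it move}. Otherwise let $x_n=x_{n-1}$,
and call $n$ a {\it rest}.
\end{quote}
If $n$ is a rest, then $d_\mu(x_n,y)<1/n$ for all $\mu$ and all $y$ above
$x_n$. So, by (b04) and symmetry, every rest $n$ satisfies
\begin{equation}\label{301}
d_\lb(y,z)<2/n\quad\text{for all $\lb$ and all $y,z$ above $x_n$.}
\end{equation}

{\bf II)} There are infinitely many rests. Fix $\theta\in\Lb$. At a move $n$ we
may take $\lb\ge\theta$, by directedness and (b03). Then (c02) and \eqref{201}
give
\begin{equation}\label{302}
\tfrac1n\,k(\theta)\le_K d_\lb(x_{n-1},x_n)\,k(\lb)\le_K F(x_{n-1})-F(x_n).
\end{equation}
If every $n>p$ were a move, summing would give, for all $q>p$,
\[
\Bigl(\frac1{p+1}+\dots+\frac1q\Bigr)k(\theta)
\le_K F(x_p)-F(x_q)\le_H F(x_p)-b.
\]
As the harmonic series diverges and $k(\theta)\in K\subseteq H$, we would have
$s\,k(\theta)\le_H F(x_p)-b$ for all $s\ge0$. Then $k(\theta)\in-H$ by (b01),
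a contradiction.

\smallskip
{\bf III)} Thus \eqref{301} holds for arbitrarily large $n$. All terms after
$x_n$ are above $x_n$, so the sequence is $D$-Cauchy. By (c03) and (c04) it has
a $D$-limit $\bar x$ above every $x_n$, which gives i). If $\bar x\preceq x'$,
then $x'$ is also above every $x_n$. So \eqref{301} gives
$d_\lb(\bar x,x')=0$ for all $\lb$, that is, $x'=\bar x$.
\end{proof}

\begin{remark}\label{r1}
Choice is used once, in Step I. There (DC) is applied on $\N\times X$, from
$(0,x_0)$, with $(n-1,x)$ related to $(n,y)$ when the rule allows $x_n=y$ after
$x_{n-1}=x$. No sequence of indices has to be chosen, because the outer terms
of \eqref{302} do not contain $\lb$.
\end{remark}

\begin{remark}
Any thresholds $\veps_n>0$ with $\veps_n\to0$ and $\sum\veps_n=\infty$ may
replace $1/n$. Divergence is necessary. If $\sum\veps_n=\sigma<\infty$, take
$X=[0,\sigma+1]$ with its usual metric, $Y=\R$, $K=H=\R_+$, $k=1$ and
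$F(x)=-x$, so that $\preceq$ is the usual order. The sequence $x_0=0$,
$x_n=\veps_1+\dots+\veps_n$ obeys the rule, but its limit $\sigma$ is not
maximal.
\end{remark}

{\bf (B)}
We now compare this proof with earlier ones. The proof in \cite{turinici-fang}
introduces the gauge $\gamma(y)=\sup\{s\ge0;\ s\,k(\theta)\le_H y\}$ and shows
that it is finite on $H$ and super-additive. It then passes to a second, scalar
order and applies BB. In turn, BB is proved by a separate construction, based
on the infima of the scalar function over upper sections.

The shortest earlier route known to us avoids the gauge. It joins two
arguments written for a single metric, which can be adapted to Fang spaces
through the extended metric $\sup_\lb d_\lb$. First, every ascending sequence
is Cauchy: otherwise one extracts a subsequence with all steps at least $\veps$
and sums to contradict (b01); see Turinici
\cite[Lemma 1]{turinici-nonlinear}. Second, one chooses $x_{n+1}$ above $x_n$
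with
\[
d(x_n,x_{n+1})\ge\min\bigl(1,\ \sup\{d(x_n,y);\ x_n\preceq y\}-1/n\bigr),
\]
applies the first argument to this sequence, and deduces that the diameters of
its upper sections tend to zero; see Hamel and Z\u{a}linescu
\cite[alternative proof of Theorem 3.7]{hamel-zalinescu}, in the line of Dancs,
Heged\"us and Medvegyev \cite{dhm}.

Our proof drops the lemma on arbitrary ascending sequences, the extraction of a
subsequence, the suprema and their truncation. The diameter bound \eqref{301}
comes directly from the definition of a rest, and the Cauchy property follows
from it. Two ingredients are inherited. Summing against the Archimedean
property is as in \cite{turinici-nonlinear}, and Step III is the classical
argument with shrinking sections of \cite{ekeland,dhm}.

We have not found the rule of Step I in the literature on these principles, but
it has relatives in numerical optimization. Vanishing steps with divergent sum
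are standard in subgradient methods (Polyak \cite{polyak}). Reading off
approximate optimality at the unsuccessful iterations is standard in direct
search (Kolda, Lewis and Torczon \cite{klt}).

\section{Scalar versions}

In applications, (c04) comes from lower semicontinuity. The next fact is
\cite[Lemma 4]{turinici-fang}; we include its proof, which uses no choice.

\begin{lemma}\label{le1}
In the setting of Section 3, assume (c02) and
\begin{itemize}
\item[(d01)] $K$ is semi-Archimedean: $\{s\ge0;\ sv\le_K y\}$ is closed for all
$v\in K\setminus(-K)$ and $y\in K$;
\item[(d02)] if $(x_n)$ $D$-converges to $x$ and $(F(x_n))$ is $K$-descending,
then $F(x)\le_K F(x_n)$ for all $n$.
\end{itemize}
Then (c04) holds.
\end{lemma}

\begin{proof}
Let $(x_n)$ be ascending with $D$-limit $x$. Fix $n$ and $\lb$, and take $\mu$
as in (b04). By (d01) and (d02),
\[
I=\{s\ge0;\ s\,k(\lb)\le_K F(x_n)-F(x)\}
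\]
is a closed interval containing $0$. It contains $d_\mu(x_n,x_m)$ for every
$m\ge n$, because
\[
d_\mu(x_n,x_m)\,k(\lb)\le_K d_\mu(x_n,x_m)\,k(\mu)
\le_K F(x_n)-F(x_m)\le_K F(x_n)-F(x).
\]
Now $d_\lb(x_n,x)\le d_\mu(x_n,x_m)+d_\mu(x_m,x)$, and the last term tends to
$0$ as $m\to\infty$. Hence $d_\lb(x_n,x)\in I$. As $\lb$ was arbitrary,
$x_n\preceq x$.
\end{proof}

This yields Hamel's principle \cite{hamel} (HVP), in the form of
\cite[Theorem 4]{turinici-fang}.

\begin{theorem}[HVP]\label{t3}
Let $(X,D)$ be a Fang uniform space, $\vphi:X\to\R$ bounded below, and
$h:\Lb\to\,]0,\infty[$ increasing. Suppose that, for every sequence $(x_n)$
with $(\vphi(x_n))$ descending,
\begin{itemize}
\item[(d03)] if $(x_n)$ is $D$-Cauchy, then it has a $D$-limit;
\item[(d04)] if $(x_n)$ $D$-converges to $x$, then
$\vphi(x)\le\lim_n\vphi(x_n)$.
\end{itemize}
Then for every $u\in X$ there is $v\in X$ such that

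{\bf i)} $h(\lb)d_\lb(u,v)\le\vphi(u)-\vphi(v)$ for all $\lb$;

{\bf ii)} for each $x\ne v$, some $\mu$ satisfies
$h(\mu)d_\mu(v,x)>\vphi(v)-\vphi(x)$.
\end{theorem}

\begin{proof}
Take $Y=\R$, $K=H=\R_+$, $F=\vphi$ and $k=h$. The cone $\R_+$ satisfies (b01)
and (d01). Condition (d03) is (c03), and (d04) gives (d02), hence (c04) by
Lemma \ref{le1}. Apply Theorem \ref{t2} with $x_0=u$.
\end{proof}

Taking for $\Lb$ a single point, and $h=1$, we obtain Theorem \ref{t1}.

\section{Equivalences in (ZF-AC)}

The Brezis-Browder principle is the following statement.
\begin{itemize}
\item[(BB)] Let $(M,\le)$ be a quasi-ordered set in which every ascending
sequence has an upper bound. Let $\vphi:M\to\R$ be bounded below, with
$\vphi(x)\ge\vphi(y)$ whenever $x\le y$. Then for every $u\in M$ there is
$v\ge u$ such that $\vphi(w)=\vphi(v)$ for all $w\ge v$.
\end{itemize}
We finish with the logical conclusion of \cite{turinici-fang}.

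\begin{theorem}\label{t4}
In (ZF-AC), the statements DC, ZLVP, HVP, BB and EVP are equivalent.
\end{theorem}

\begin{proof}
Section 3 proves DC $\Rightarrow$ ZLVP (see Remark \ref{r1}). Section 4 proves
ZLVP $\Rightarrow$ HVP $\Rightarrow$ EVP with no use of choice. Three
implications remain.

\smallskip
{\bf I)} DC $\Rightarrow$ BB. We use the same rule, starting from $x_0=u$. At
time $n\ge1$, move to some $x_n\ge x_{n-1}$ with
$\vphi(x_n)\le\vphi(x_{n-1})-1/n$ if there is one, and rest otherwise. As
$\vphi$ is bounded below and the harmonic series diverges, there are infinitely
many rests. Let $v$ be an upper bound of $(x_n)$, and let $w\ge v$. At every
rest $n$,
\[
\vphi(x_n)-1/n<\vphi(w)\le\vphi(v)\le\vphi(x_n).
\]
Hence $\vphi(w)=\vphi(v)$.

\smallskip
{\bf II)} BB $\Rightarrow$ EVP. Let $x\preceq y$ mean
$d(x,y)\le\vphi(x)-\vphi(y)$. Along an ascending sequence, the values of
$\vphi$ descend to a finite limit, so the sequence is Cauchy. Its limit is an
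upper bound, by Lemma \ref{le1} in the scalar case. So BB gives a point $v$
above $u$ such that $v\preceq x$ implies $\vphi(x)=\vphi(v)$, and therefore
$d(v,x)=0$.

\smallskip
{\bf III)} EVP $\Rightarrow$ DC. Let $M$, $\mathcal R$ and $a$ be as in (DC).
By a {\it chain} we mean a finite or infinite sequence that starts at $a$ and
in which each term is $\mathcal R$-related to the next. Suppose that there is
no infinite chain. Let $T$ be the set of finite chains, and let $|s|$ be the
number of terms of $s\in T$. Put $d(s,s)=0$; for $s\ne t$, put $d(s,t)=2^{-c}$,
where $c$ is the length of the longest common initial segment of $s$ and $t$.
Then $d(r,t)\le\max\{d(r,s),d(s,t)\}$, so $d$ is a metric.

Every Cauchy sequence in $T$ is eventually constant. Indeed, suppose that one
is not. For each $m\ge1$, consider its first tail of diameter at most $2^{-m}$.
Each member of this tail differs from another member, so all members have at
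least $m$ terms and share the same initial segment of length $m$. These
segments extend one another as $m$ grows. Their union is an infinite chain,
contrary to assumption.

It follows that $(T,d)$ and $\vphi(s)=2^{1-|s|}$ satisfy (a01)--(a03). By EVP,
some $v\in T$ has $d(v,t)>\vphi(v)-\vphi(t)$ for all $t\ne v$. But $v$ extends
by one term to a chain $t$, and then $d(v,t)=2^{-|v|}=\vphi(v)-\vphi(t)$, a
contradiction.
\end{proof}

The deduction of HVP used only $K=H=\R_+$. So Theorem \ref{t4} also holds when
ZLVP is stated with the additional assumptions on the cones made in
\cite{turinici-fang}. Part II is the classical argument of
\cite{brezis-browder}. The implication in part III goes back to Brunner
\cite{brunner}; see also Dodu and Morillon \cite{dodu-morillon} and Turinici
\cite{turinici-dc}. The space of finite chains is the customary tool for it,
and we claim no novelty for these two parts.

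\end{document}
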